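\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}

\title{Quantile Calibration and Dimension-Free Defect Bounds for\\
Mixed-Integer Conic Recourse under Log-Concave Reference Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known vanishing error bounds for convex approximations of general
mixed-integer recourse rest on the periodicity of rational linear models. We
prove a bound that needs no periodicity. It covers complete recourse with real
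data, nonnegative integer variables, continuous variables in any closed convex
cone, and a finite continuous relaxation. Averaging along the integer columns
splits the residual of a convex approximation into a part with an explicit
total-variation bound and a defect. For every log-concave reference density,
the intercepts of the relaxation can be calibrated so that the mean absolute
defect is at most $1+\sqrt2$ times the decrease in the expected
column-averaged integrality gap when the right-hand side is doubled. The
constant does not depend on the dimension, the cone, or the data. The defects
are therefore summable over dyadic scales. For integrable noise with a density
of bounded variation, the approximation error tends to zero uniformly on
bounded decision sets that are scaled with the noise. Conversely, every finite
pattern of defects occurs as a lower bound, up to an absolute factor, in a
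linear model. For a rational second-order cone model with four rows, no convex
approximation has vanishing error uniformly over all decisions.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let a two-stage stochastic program be operated at scale $\sigma>0$, so that it
reads
\begin{equation}
\label{eq:first}
\min_{x\in X}\ F_\sigma(x):=\sigma c^\top x+Q_\sigma(x),
\qquad
Q_\sigma(x):=\E\bigl[v\bigl(\sigma(\omega-Tx)\bigr)\bigr],
\end{equation}
with second-stage value function
\begin{equation}
\label{eq:second}
v(s):=\inf\bigl\{q^\top z+r^\top y:\ Wz+Vy=s,\ z\in\Z^n_+,\ y\in C\bigr\},
\qquad s\in\R^d .
\end{equation}
The data are real and $C$ is a closed convex cone in a finite-dimensional
space. An orthant gives mixed-integer linear recourse, and second-order and
semidefinite cones are allowed as well. The parameter $\sigma$ measures the
uncertainty and the decisions against the size of one indivisible recourse
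action. We write $h$ for the continuous relaxation, in which $z\in\R^n_+$.
Throughout, $v$ and $h$ are assumed finite on $\R^d$, and $\omega$ is
integrable and has a density.

The function $Q_\sigma$ is generally nonconvex. One would like to replace $v$
by a convex function $\widetilde v$ and lose much less than the integrality gap
$v-h$. For rational linear models this is known to be possible once $\sigma$
exceeds a threshold determined by the arithmetic of the data. We ask what can
be guaranteed below that threshold, and in irrational or nonlinear models,
where periodicity is unavailable.

\subsection*{From periodicity to a view across scales}

Convex approximations of integer recourse were developed in \cite{KSV,vdV}.
Total-variation error bounds were proved for totally unimodular models in
\cite{RVK15,RVK16}, and higher-order versions for simple integer recourse in
\cite{LRV}. The general linear result is due to Romeijnders, Schultz, van der
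Vlerk, and Klein Haneveld \cite{RSVK}. For an integer recourse matrix, their
shifted LP-relaxation has error $O(1/\sigma)$, uniformly over all decisions.
The proof uses the periodicity of Gomory relaxations. Its constant depends on
the recourse matrix, and its dependence on the costs is studied in \cite{BR}.
Periodicity also underlies the recent convexity theorem for separable convex
integer programs in \cite{Ligthart}. For general conic programs there are
bounds on the size of the integrality gap \cite{KM}, but we know of no convex
approximation with vanishing expected error.

Our starting point is the work of Kryeziu \cite{Kryeziu}, who dispenses with
periodicity by splitting the residual $\widetilde v-v$ on a box into a
slice-centered component and a defect. The first part is controlled by the
variation of the density. The second cannot generally be removed by a convex
$\widetilde v$, and it is evaluated numerically after fitting. In the
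experiment reported there, the smallest defect comes from keeping the LP slopes
and calibrating only their intercepts on the box. This leaves open whether a
calibrated approximation must have a small defect.

We answer this question for a variant of that decomposition. We average along
the integer columns instead of across the box, and we measure the defect in
mean. With $U$ uniform on $[-\frac12,\frac12)^n$, put
$$
\bar v(s):=\E[v(s+WU)],
\qquad
\widetilde v-v=(\bar v-v)+(\widetilde v-\bar v).
$$
The first term has an explicit total-variation bound, and we call the second
the defect. Let $\xi$ have any log-concave density, such as a Gaussian or the
uniform density on a box, and let $m(\sigma):=\E[(\bar v-h)(\sigma\xi)]$ be the
expected gap of $\bar v$. Our main result provides, at every scale, a convex
$\widetilde v_\sigma$ with
\begin{equation}
\label{eq:headline}
\E\bigl|(\widetilde v_\sigma-\bar v)(\sigma\xi)\bigr|
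\le(1+\sqrt2)\bigl(m(\sigma)-m(2\sigma)\bigr).
\end{equation}
Nonconvexity at one scale thus forces the gap to fall at the next. The
right-hand side telescopes, so the defects at all the scales
$\sigma,2\sigma,4\sigma,\ldots$ together are at most $(1+\sqrt2)\,m(\sigma)$.

\subsection*{Averaging, calibration, and log-concavity}

The proof has three steps. First, column averaging makes every gradient of
$\bar v$ dual feasible. For simple integer recourse this operation is the
unit-interval average of \cite{KSV,BRM}, where it already gives convexity. In
general it does not.

Second, we calibrate all intercepts simultaneously at a quantile level
$\alpha$. The calibration problem combines quantile regression \cite{KB} with
the concave dual of semi-discrete optimal transport \cite{AHA}. It obeys a
comparison principle, by the lattice argument familiar from submodular
minimization and minimal equilibrium prices \cite{Topkis,DGS}.

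Third, the Pr\'ekopa--Leindler inequality shows that intercepts reaching level
$\alpha$ at scale $\sigma$ reach level $\sqrt\alpha$ at scale $2\sigma$. This
step resembles the threshold argument of \cite{BT} and the hypercontractivity
argument of \cite{BGL}. On a single cone of linearity of $h$, the resulting
estimate is related to the cross-ratio isoperimetric inequality of
\cite{Lovasz}. The difficulty here is that changing the intercepts moves the
cells, of which there may be infinitely many. The comparison principle handles
this without any loss in the constant.

\subsection*{Contributions}

Under the standing assumptions, we obtain the following results.

\begin{itemize}
\item We prove \eqref{eq:headline}, and hence summability of the defects, for
every log-concave reference density (Theorems~\ref{thm:calibration}
and~\ref{thm:main}). For linear recourse the approximation keeps the LP slopes
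and changes only their intercepts.

\item For noise with a density of bounded variation, we bound the error in
$Q_\sigma$ uniformly over $X$ in terms of likelihood ratios to the reference
density. For every bounded $X$ the error tends to zero as $\sigma\to\infty$
(Corollary~\ref{cor:uniform}). For log-concave noise we also obtain lifted
Benders cuts, whose summed loss grows only doubly logarithmically with the
likelihood ratio, apart from a tail term (Corollary~\ref{cor:cut}).

\item We show that the summed bound is optimal up to an absolute factor, and
that the scales with a large error can be placed arbitrarily
(Proposition~\ref{prop:sharp}).

\item We show that the globally uniform theorem of \cite{RSVK} fails for
rational second-order cone recourse (Proposition~\ref{prop:soc}). Some
restriction on $X$ is therefore necessary.
\end{itemize}

Section~\ref{sec:setup} constructs the decomposition, and
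Section~\ref{sec:calibration} proves the calibration inequality.
Section~\ref{sec:bounds} applies it to recourse models.
Section~\ref{sec:obstruction} contains the two converse results.

\section{Problem setup and residual decomposition}
\label{sec:setup}

Adding feasible solutions shows that $v$ is subadditive and $h$ is sublinear.
Also $h\le v$. Since $h$ is finite,
$$
h(s)=\max_{\lambda\in\cD}\lambda^\top s
$$
for a nonempty compact convex set $\cD$. If $C$ is polyhedral, then $\cD$ is
the dual feasible polytope.

The strict sublevel sets of $v$ are linear images of $\sigma$-compact sets, so
$v$ is Borel. It is also locally bounded. Indeed, some sublevel set has
positive measure, and by Steinhaus' theorem its sum with itself contains a
ball. Subadditivity bounds $v$ above on this ball and then on each of its
translates, while $v\ge h$ bounds it below.

\subsection{Column averages and the centered component}

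Let $w_1,\ldots,w_n$ be the columns of $W$, and define the commuting averages
$$
(\Pi_j\varphi)(s):=\int_{-1/2}^{1/2}\varphi(s+tw_j)\,dt,
\qquad\text{so that}\qquad
\bar v=\Pi_1\cdots\Pi_nv .
$$
For a density $p$, let $|D_wp|$ be the total variation on $\R^d$ of its
distributional derivative along $w$. Jumps at the boundary of the support are
included. We use the standard estimate $\|p(\cdot+w)-p\|_{L^1}\le|D_wp|$. Set
$$
\kappa_j:=\sup_{|t|\le1/2}\bigl\{v(tw_j)+v(-tw_j)\bigr\},
\qquad
\cV(p):=\frac1{16}\sum_{j=1}^n\kappa_j\,|D_{w_j}p| .
$$
The quantity $\cV(p)$ is finite for densities of bounded variation, which
include the log-concave ones. It is invariant under translation, and it is
divided by $\sigma$ when the random vector is multiplied by $\sigma$.

\begin{lemma}[Variation bound for the centered component]
\label{lem:centered}
For every density $p$ of bounded variation,
$\bigl|\int(\bar v-v)\,p\bigr|\le\cV(p)$.
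\end{lemma}

\begin{proof}
Fix $a\in\R^d$. By subadditivity, $k(s):=v(s+a)-v(s)$ takes values in
$[-v(-a),v(a)]$. Moreover,
$$
\int\bigl[v(s+a)+v(s-a)-2v(s)\bigr]p(s)\,ds
=\int k(s)\bigl[p(s)-p(s+a)\bigr]\,ds .
$$
The last bracket has integral zero, so we may subtract the midpoint of that
interval from $k$. The absolute value of the integral is therefore at most
$\frac12(v(a)+v(-a))|D_ap|$. Take $a=U_jw_j$ and average. Since $U_j$ is
symmetric and $\E|U_j|=\frac14$,
$$
\Bigl|\int(\Pi_jv-v)\,p\Bigr|\le\frac{\kappa_j}{16}\,|D_{w_j}p| .
$$
This bound is invariant under translations of $p$, so it also holds for
$\Pi_1\cdots\Pi_{j-1}(\Pi_jv-v)$. These functions sum to $\bar v-v$.
\end{proof}

\subsection{Dual feasibility of the averaged value function}

\begin{lemma}[Slope inequality]
\label{lem:slope}
We have $\bar v\ge h$ and $\bar v(s+t)\le\bar v(s)+h(t)$ for all
$s,t\in\R^d$.
\end{lemma}

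\begin{proof}
The first claim follows from $v\ge h$ and Jensen's inequality. For the second,
let $z\in\R^n_+$ and $y\in C$ satisfy $Wz+Vy=t$. Put
$$
Z_j:=\lfloor U_j+z_j+\tfrac12\rfloor,
\qquad
U':=U+z-Z .
$$
Then $Z\in\Z^n_+$, the vector $U'$ has the same law as $U$, and hence $\E Z=z$.
Since $s+t+WU=(s+WU')+(WZ+Vy)$, subadditivity gives
$$
v(s+t+WU)\le v(s+WU')+q^\top Z+r^\top y .
$$
Take expectations and then the infimum over $(z,y)$.
\end{proof}

\section{Quantile calibration and the defect inequality}
\label{sec:calibration}

In this section $h$ is the support function of any nonempty compact convex set
$\cD\subset\R^d$, and $G:\R^d\to\R$ is any function with
\begin{equation}
\label{eq:slope}
G\ge h,
\qquad
G(s+t)\le G(s)+h(t)\quad\text{for all }s,t\in\R^d .
\end{equation}
Such a function is Lipschitz. With $H:=G(0)$ it satisfies $h\le G\le h+H$.
Taking $t$ to be a positive multiple of $s$ shows that $G-h$ is nonincreasing
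along rays from the origin.

Let $\xi$ have a log-concave density, let $\mu_\sigma$ be the law of
$\sigma\xi$, and put
$$
m(\sigma):=\E[(G-h)(\sigma\xi)] .
$$
Thus $m$ is nonincreasing with values in $[0,H]$. We use log-concavity through
the following consequence of the Pr\'ekopa--Leindler inequality
\cite{Prekopa}: for closed sets $A,B\subset\R^d$ and $0<\theta<1$,
\begin{equation}
\label{eq:PL}
\mu_1\bigl(\theta A+(1-\theta)B\bigr)\ge\mu_1(A)^\theta\mu_1(B)^{1-\theta}.
\end{equation}
The sets need not be convex.

For a convex function $u$ with $h\le u\le h+H$, define its intercepts by
$$
\Gamma_u(\lambda):=\inf_{s\in\R^d}\{u(s)-\lambda^\top s\}\in[0,H],
\qquad\lambda\in\cD .
$$
By conjugate duality,
$u(s)=\max_{\lambda\in\cD}\{\lambda^\top s+\Gamma_u(\lambda)\}$. Every such $u$
therefore arises from $h$ by changing intercepts.

\begin{theorem}[Dimension-free calibration inequality]
\label{thm:calibration}
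Let $G$ satisfy \eqref{eq:slope}, let $\xi$ have a log-concave density, and let
$0<\alpha<1<M$. There is a convex function $u$ with $h\le u\le h+H$ such that
\begin{equation}
\label{eq:general}
m(1)-\E\bigl[\Gamma_u(\nabla h(\xi))\bigr]
+\frac1\alpha\,\E\bigl[(u-G)^+(\xi)\bigr]
\le\frac{1-\alpha}{\alpha^{1/M}-\alpha}\,\bigl(m(1)-m(M)\bigr).
\end{equation}
For $\alpha=\frac12$ and $M=2$, this function satisfies
\begin{equation}
\label{eq:median}
\E\bigl|(u-G)(\xi)\bigr|\le(1+\sqrt2)\bigl(m(1)-m(2)\bigr).
\end{equation}
If $\cD$ is a polytope with vertices $\lambda_1,\ldots,\lambda_K$, one may take
$u(s)=\max_i\{\lambda_i^\top s+\gamma_i\}$ with $\gamma\in[0,H]^K$.
\end{theorem}

We first treat polytopes. The constant does not involve $K$, so the general
case will follow by approximation.

\subsection{The calibration problem and its comparison principle}

Let $\cD$ be a polytope with distinct vertices $\lambda_1,\ldots,\lambda_K$.
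Define
$$
N_i:=\{s:\lambda_i^\top s=h(s)\},
\qquad
\pi_i:=\mu_1(N_i).
$$
The $N_i$ are closed cones that cover $\R^d$ and overlap only in null sets.
Hence $\sum_i\pi_i=1$, and $\mu_\sigma(N_i)=\pi_i$ for every $\sigma$. For
$\gamma\in[0,H]^K$, put
$$
u_\gamma(s):=\max_i\{\lambda_i^\top s+\gamma_i\},
\qquad
A_i(\gamma):=\bigl\{s:\lambda_i^\top s+\gamma_i=\max\{u_\gamma(s),G(s)\}\bigr\}.
$$
On $A_i(\gamma)$ the $i$th piece is active and lies on or above $G$. These sets
are closed, and two of them meet only within a hyperplane. We say that $\gamma$
\emph{reaches level $\alpha$ at scale $\sigma$} if
$$
\mu_\sigma(A_i(\gamma))\ge\alpha\pi_i
\qquad\text{for every }i .
$$

For $\alpha\in[0,1]$, the calibration problem is the concave program
\begin{equation}
\label{eq:program}
J_\sigma(\alpha):=\max_{\gamma\in[0,H]^K}
\Bigl\{\alpha\,\pi^\top\gamma-\int(u_\gamma-G)^+\,d\mu_\sigma\Bigr\}.
\end{equation}
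Its maximizers form a nonempty compact set. Let $\tau_\sigma(\alpha)$ be the
smallest value of $\pi^\top\gamma$ on this set. The next lemma shows that
$\tau_\sigma$ plays the role of a quantile function for the gap.

\begin{lemma}[Quantile representation of the gap]
\label{lem:quantile}
The function $\tau_\sigma:[0,1]\to[0,H]$ is nondecreasing, and
$$
J_\sigma(\alpha)=\int_0^\alpha\tau_\sigma(a)\,da,
\qquad
J_\sigma(1)=m(\sigma).
$$
\end{lemma}

\begin{proof}
The function $J_\sigma$ is a maximum of affine functions of $\alpha$ with
slopes in $[0,H]$. It is therefore convex and Lipschitz, and
$\tau_\sigma(\alpha)$ is a subgradient at $\alpha$. Taking $\gamma=0$ gives
$J_\sigma(0)=0$, because $h\le G$. This proves monotonicity and the integral
formula.

On $N_i$ we have $u_\gamma\ge h+\gamma_i$. Hence
$$
\int(u_\gamma-G)^+\,d\mu_\sigma
\ge\int(u_\gamma-G)\,d\mu_\sigma
\ge\pi^\top\gamma-m(\sigma),
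$$
with equality throughout for $\gamma=(H,\ldots,H)$. Thus
$J_\sigma(1)=m(\sigma)$.
\end{proof}

\begin{lemma}[Comparison principle]
\label{lem:comparison}
Let $\alpha\in[0,1]$ and $\sigma>0$.
\begin{enumerate}
\item[\emph{(i)}] Every maximizer of \eqref{eq:program} reaches level $\alpha$
at scale $\sigma$.
\item[\emph{(ii)}] If $\gamma\in[0,H]^K$ reaches level $\alpha$ at scale
$\sigma$, then $\tau_\sigma(\alpha)\le\pi^\top\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identity $(u_\gamma-G)^+=\max\{u_\gamma,G\}-G$.

(i) Let $\gamma$ be a maximizer and fix $i$. If $\gamma_i=H$, then on $N_i$ the
$i$th piece equals $h+H$, which dominates $u_\gamma$ and $G$. Hence
$N_i\subset A_i(\gamma)$, and the required inequality holds.

If $\gamma_i<H$, increase $\gamma_i$ by a small $\varepsilon>0$. The first term
of the objective grows by $\alpha\pi_i\varepsilon$. The integrand grows by at
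most $\varepsilon$, and only on the set
$$
\bigl\{s:\lambda_i^\top s+\gamma_i+\varepsilon>\max\{u_\gamma(s),G(s)\}\bigr\}.
$$
By optimality, this set has $\mu_\sigma$-measure at least $\alpha\pi_i$. It
decreases to $A_i(\gamma)$ as $\varepsilon\downarrow0$.

(ii) Let $\gamma^*$ be a maximizer, let $\gamma'$ be the componentwise minimum
of $\gamma$ and $\gamma^*$, and put $b:=\gamma^*-\gamma'\ge0$. The function
$$
\max\{u_{\gamma^*},G\}-\max\{u_{\gamma'},G\}
$$
is nonnegative everywhere. We claim that it is at least $b_i$ on $A_i(\gamma)$.
Only the case $b_i>0$ needs proof, and then $\gamma_i^*=\gamma_i+b_i$. For
$s\in A_i(\gamma)$,
$$
u_{\gamma^*}(s)\ge\lambda_i^\top s+\gamma_i+b_i
=\max\{u_\gamma(s),G(s)\}+b_i
\ge\max\{u_{\gamma'}(s),G(s)\}+b_i ,
$$
as claimed. Since the sets $A_i(\gamma)$ overlap only in null sets,
$$
\int(u_{\gamma^*}-G)^+\,d\mu_\sigma-\int(u_{\gamma'}-G)^+\,d\mu_\sigma
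\ge\sum_ib_i\,\mu_\sigma(A_i(\gamma))
\ge\alpha\,\pi^\top b .
$$
Thus $\gamma'$ is also a maximizer, and
$\tau_\sigma(\alpha)\le\pi^\top\gamma'\le\pi^\top\gamma$.
\end{proof}

\subsection{Dilation raises the quantile level}

\begin{lemma}[Comparison across scales]
\label{lem:dilation}
For $M>1$ and $\alpha\in[0,1]$, we have
$\tau_M(\alpha^{1/M})\le\tau_1(\alpha)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a maximizer at scale $1$ with $\pi^\top\gamma=\tau_1(\alpha)$,
and write $A_i=A_i(\gamma)$. Both $u_\gamma$ and $G$ satisfy \eqref{eq:slope}.
For $s\in A_i$ and $t\in N_i$, it follows that
$$
\lambda_i^\top(s+t)+\gamma_i
=\max\{u_\gamma(s),G(s)\}+h(t)
\ge\max\{u_\gamma(s+t),G(s+t)\}.
$$
The reverse inequality always holds, so $A_i+N_i\subset A_i$. Because $N_i$ is
a cone,
$$
\tfrac1MA_i\supset\tfrac1MA_i+\bigl(1-\tfrac1M\bigr)N_i .
$$
Now \eqref{eq:PL} and Lemma~\ref{lem:comparison}(i) give
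$$
\mu_M(A_i)=\mu_1\bigl(\tfrac1MA_i\bigr)
\ge(\alpha\pi_i)^{1/M}\pi_i^{1-1/M}
=\alpha^{1/M}\pi_i .
$$
Hence $\gamma$ reaches level $\alpha^{1/M}$ at scale $M$, and
Lemma~\ref{lem:comparison}(ii) applies.
\end{proof}

\subsection{Proof of the calibration inequality}

\begin{proof}[Proof of Theorem~\ref{thm:calibration}]
\emph{Polytopes.} Let $\nu$ be the Stieltjes measure of $\tau_1$ on $(0,1)$, so
that $\tau_1(b)=\tau_1(0+)+\nu((0,b))$ for all but countably many $b\in(0,1)$.
Lemmas~\ref{lem:quantile} and~\ref{lem:dilation} and Fubini's theorem give
\begin{equation}
\label{eq:drop}
m(1)-m(M)
\ge\int_0^1\bigl[\tau_1(b)-\tau_1(b^M)\bigr]\,db
=\int_{(0,1)}\bigl(a^{1/M}-a\bigr)\,\nu(da).
\end{equation}
Let $\gamma$ be a maximizer of \eqref{eq:program} at level $\alpha$ and scale
$1$, and take $u=u_\gamma$. Since $\Gamma_u(\lambda_i)\ge\gamma_i$, the left
side of \eqref{eq:general} is at most
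$$
J_1(1)-\frac{J_1(\alpha)}{\alpha}
=\int_{(0,1)}\Bigl[1-a-\frac{(\alpha-a)^+}{\alpha}\Bigr]\,\nu(da).
$$
The integrand is affine on $[0,\alpha]$ and on $[\alpha,1]$. It vanishes at $0$
and $1$, and it equals $1-\alpha$ at $\alpha$. The concave function
$$
a\longmapsto\frac{1-\alpha}{\alpha^{1/M}-\alpha}\,\bigl(a^{1/M}-a\bigr)
$$
has the same values at these three points, so it dominates the integrand.
Together with \eqref{eq:drop}, this proves \eqref{eq:general}.

\emph{General $\cD$.} Choose polytopes $\cD_k\supset\cD$ converging to $\cD$ in
Hausdorff distance. Let $h_k$ be their support functions, and put
$G_k:=\max\{G,h_k\}$. Then $(G_k,h_k)$ satisfies \eqref{eq:slope} and
$G_k(0)=H$. Also $h_k\to h$ and $G_k\to G$ locally uniformly.

Let $u_k$ be the function just constructed for $(G_k,h_k)$. These convex
functions satisfy $h_k\le u_k\le h_k+H$. Along a subsequence they therefore
converge locally uniformly to a convex $u$ with $h\le u\le h+H$
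\cite[Theorem~10.9]{Rockafellar}. The functions $G_k-h_k$ and $(u_k-G_k)^+$
take values in $[0,H]$, so their expectations converge.

It remains to treat the intercept term. At almost every $s$, the functions $h$
and $h_k$ are all differentiable, and then $\nabla h_k(s)\to\nabla h(s)$
\cite[Theorem~24.5]{Rockafellar}. For such $s$ and every $y\in\R^d$,
$$
\limsup_k\Gamma_{u_k}(\nabla h_k(s))
\le\lim_k\bigl[u_k(y)-\nabla h_k(s)^\top y\bigr]
=u(y)-\nabla h(s)^\top y .
$$
Take the infimum over $y$. Since the intercepts are bounded by $H$, Fatou's
lemma gives
$\limsup_k\E[\Gamma_{u_k}(\nabla h_k(\xi))]\le\E[\Gamma_u(\nabla h(\xi))]$.
Thus \eqref{eq:general} passes to the limit.

\emph{The case $\alpha=\frac12$, $M=2$.} Almost surely
$\nabla h(\xi)^\top\xi=h(\xi)$, so $\Gamma_u(\nabla h(\xi))\le(u-h)(\xi)$. The
left side of \eqref{eq:general} is then at least
$$
\E[(G-u)(\xi)]+2\,\E[(u-G)^+(\xi)]=\E\bigl|(u-G)(\xi)\bigr| .
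$$
The coefficient on the right equals $1/(\sqrt2-1)=1+\sqrt2$.
\end{proof}

\begin{remark}[Differential form]
Keep $\alpha=\frac12$ and let $M\downarrow1$. Since $G-h$ is Lipschitz and
$\xi$ is integrable, dominated convergence gives
$$
\inf_{u\text{ convex}}\E\bigl|(u-G)(\xi)\bigr|
\le\frac1{\ln2}\,\E\bigl[h(\xi)-\nabla G(\xi)^\top\xi\bigr].
$$
The distance to convexity is thus controlled by the expected suboptimality of
$\nabla G(\xi)$ in the dual problem $\max_{\lambda\in\cD}\lambda^\top\xi$.
\end{remark}

\begin{remark}[The constant and the log-concavity assumption]
Over the class \eqref{eq:slope}, the constant in \eqref{eq:median} is optimal
for approximations $u_\gamma$ with $\gamma\in[0,H]^K$. Take $d=1$,
$\cD=[-L,0]$, a standard exponential $\xi$, and
$G(s)=\min\{h(s)+1,\,L(\ln2-s)^+\}$. As $L\to\infty$, the smallest mean defect
tends to $\frac12$, while $m(1)-m(2)\to(\sqrt2-1)/2$.

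Log-concavity cannot simply be omitted. Take $\cD=[-1,0]$,
$G(s)=h(s)+\min\{1,(6-s)^+\}$, and $\xi$ uniform on $[1,2]\cup[7,8]$. Then
$m(1)=m(2)$, but no convex function equals $1$ on $[1,2]$ and $0$ on $[7,8]$.
\end{remark}

\section{Error bounds and first-stage decision quality}
\label{sec:bounds}

We return to \eqref{eq:second} and take $G=\bar v$, as
Lemma~\ref{lem:slope} permits. Thus $H=\E[v(WU)]$. Fix a reference vector $\xi$
with log-concave density $f$, and write
$$
\Delta(\sigma):=\E[(v-h)(\sigma\xi)]
$$
for the expected integrality gap. This is the error made by using the
continuous relaxation. Lemma~\ref{lem:centered} gives
\begin{equation}
\label{eq:mDelta}
|m(\sigma)-\Delta(\sigma)|\le\cV(f)/\sigma .
\end{equation}

\subsection{Summability of the defect}

\begin{theorem}[Defect bounds across scales]
\label{thm:main}
Let $v$ and $h$ be finite on $\R^d$, and let $f$ be log-concave. For each
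$\sigma>0$ there is a convex $\widetilde v_\sigma$ with
$h\le\widetilde v_\sigma\le h+H$ whose mean defect
$\delta(\sigma):=\E|(\widetilde v_\sigma-\bar v)(\sigma\xi)|$ has the following
properties.
\begin{enumerate}
\item[\emph{(i)}] At every scale,
$$
\delta(\sigma)
\le(1+\sqrt2)\bigl(m(\sigma)-m(2\sigma)\bigr)
\le(1+\sqrt2)\Bigl(\Delta(\sigma)-\Delta(2\sigma)+\frac{3\cV(f)}{2\sigma}\Bigr).
$$
\item[\emph{(ii)}] We have $\delta(\sigma)\to0$ as $\sigma\to\infty$, and for
every $\sigma>0$,
$$
\sum_{k=0}^\infty\delta(2^k\sigma)
\le(1+\sqrt2)\,m(\sigma)
\le(1+\sqrt2)\Bigl(\Delta(\sigma)+\frac{\cV(f)}{\sigma}\Bigr).
$$
\item[\emph{(iii)}] If $\eta$ has a density $p$ of bounded variation and
$\Lambda\ge1$, then
$$
\bigl|\E[(\widetilde v_\sigma-v)(\sigma\eta)]\bigr|
\le\frac{\cV(p)}{\sigma}+\Lambda\,\delta(\sigma)+H\int(p-\Lambda f)^+ .
$$
\end{enumerate}
If $C$ is polyhedral, $\widetilde v_\sigma$ can be taken max-affine with the
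dual vertices as slopes.
\end{theorem}

\begin{proof}
Apply \eqref{eq:median} to the log-concave vector $\sigma\xi$. This gives
$\widetilde v_\sigma$ and, with \eqref{eq:mDelta}, part (i). The function $m$
is nonnegative and nonincreasing. It therefore has a limit at infinity, and the
bounds in (i) telescope. This proves (ii).

For (iii), Lemma~\ref{lem:centered} bounds the contribution of $\bar v-v$ by
$\cV(p)/\sigma$. For the defect, use $p\le\Lambda f+(p-\Lambda f)^+$ and
$|\widetilde v_\sigma-\bar v|\le H$.
\end{proof}

\subsection{Uniform error on the first-stage set}

Let $\omega$ have a density $p$ of bounded variation, not necessarily
log-concave, and let $p_x$ be the density of $\omega-Tx$. Define
$$
\beta(\Lambda):=\sup_{x\in X}\int(p_x-\Lambda f)^+,
\qquad
e(\sigma):=\sup_{x\in X}\bigl|\widetilde Q_\sigma(x)-Q_\sigma(x)\bigr|,
$$
where $\widetilde Q_\sigma$ is the convex function obtained by putting
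$\widetilde v_\sigma$ in place of $v$ in \eqref{eq:first}. Any minimizer of the
approximate problem is $2e(\sigma)$-optimal for \eqref{eq:first}.

\begin{corollary}[Uniform error and exceptional scales]
\label{cor:uniform}
Under these assumptions, let $\Lambda\ge1$.
\begin{enumerate}
\item[\emph{(i)}] If $p_x\le\Lambda f$ for all $x\in X$, then
$$
\sum_{k=0}^\infty e(2^k\sigma)
\le(1+\sqrt2)\,\Lambda\,m(\sigma)+\frac{2\cV(p)}{\sigma}.
$$
\item[\emph{(ii)}] If $\varepsilon>0$ and $\sigma\ge\cV(p)/\varepsilon$, then
$e(2^k\sigma)\le2\varepsilon+H\beta(\Lambda)$ for all but at most
$(1+\sqrt2)\Lambda\,m(\sigma)/\varepsilon$ integers $k\ge0$.
\item[\emph{(iii)}] If $X$ is bounded and the reference density is chosen
positive everywhere, then $e(\sigma)\to0$ as $\sigma\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(iii) gives
$e(\sigma)\le\cV(p)/\sigma+\Lambda\delta(\sigma)+H\beta(\Lambda)$. Part (i)
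follows by summation. Part (ii) follows by counting the $k$ with
$\Lambda\delta(2^k\sigma)>\varepsilon$.

For (iii), the translates $p_x$ form a relatively compact subset of $L^1$. The
maps $g\mapsto\int(g-\Lambda f)^+$ are $1$-Lipschitz on $L^1$, and they tend to
zero pointwise as $\Lambda\to\infty$ because $f>0$. Hence
$\beta(\Lambda)\to0$. Let first $\sigma\to\infty$ and then
$\Lambda\to\infty$.
\end{proof}

Two reference densities are natural. If $p$ is bounded and a box $S$ contains
the supports of all $p_x$, the uniform density on $S$ gives $\beta(\Lambda)=0$
for $\Lambda=|S|\,\|p\|_\infty$. If $\omega$ is Gaussian with covariance
$\Sigma$ and $\|\Sigma^{-1/2}T(x-x_0)\|_2\le R$ on $X$, take $f=p_{x_0}$. Under
$p_x$, the logarithm of $p_x/f$ is normal with mean at most $R^2/2$ and variance
at most $R^2$. Therefore, in every dimension,
\begin{equation}
\label{eq:gauss}
\beta\bigl(e^{R^2/2+Rt}\bigr)\le e^{-t^2/2},
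\qquad t\ge0 .
\end{equation}

\subsection{Lifted Benders cuts on large decision sets}

For large decision sets, $\Lambda$ can be exponential in $d$. One-sided
estimates tolerate this, because we may calibrate at the low level
$\alpha=1/\Lambda$. The next result shows that the Benders cut of the
relaxation remains valid, up to an explicit loss, after being raised by the
entire expected integrality gap.

\begin{corollary}[Lifted cuts and a global optimality certificate]
\label{cor:cut}
Let $\omega$ have a log-concave density $p$. Fix $x_0\in X$, and take
$\xi=\omega-Tx_0$ and $\bar\lambda:=\E[\nabla h(\xi)]$. For $M\ge2$, put
$$
\varepsilon_M(\sigma):=3\bigl(m(\sigma)-m(M\sigma)\bigr)+H\beta(2^M)
+\frac{2\cV(p)}{\sigma}.
$$
Then
$$
Q_\sigma(x)\ge Q_\sigma(x_0)-\sigma\bar\lambda^\top T(x-x_0)-\varepsilon_M(\sigma)
\qquad\text{for all }x\in X .
$$
If $X$ is convex and $x_0$ minimizes $c^\top x+\E[h(\omega-Tx)]$ over $X$, then
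$F_\sigma(x_0)-\inf_XF_\sigma\le\varepsilon_M(\sigma)$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:general} to $\sigma\xi$ with $\alpha=2^{-M}\le\frac14$. The
coefficient is $(1-\alpha)/(\frac12-\alpha)\le3$. Write
$\lambda=\nabla h(\xi)=\nabla h(\sigma\xi)$ and $Y=\sigma(\omega-Tx)$. Since
$u(Y)\ge\lambda^\top Y+\Gamma_u(\lambda)$,
\begin{align*}
\E[\bar v(Y)]
&\ge\E[\lambda^\top Y]+\E[\Gamma_u(\lambda)]-\E[(u-\bar v)^+(Y)]\\
&\ge\E[\lambda^\top Y]+\E[\Gamma_u(\lambda)]
-2^M\,\E[(u-\bar v)^+(\sigma\xi)]-H\beta(2^M)\\
&\ge\E[\lambda^\top Y]+m(\sigma)-3\bigl(m(\sigma)-m(M\sigma)\bigr)-H\beta(2^M).
\end{align*}
Moreover,
$\E[\lambda^\top Y]+m(\sigma)=\E[\bar v(\sigma\xi)]-\sigma\bar\lambda^\top T(x-x_0)$.
Two applications of Lemma~\ref{lem:centered} now give the cut. The relaxed
objective is differentiable at $x_0$ with gradient $c-T^\top\bar\lambda$,
because $\xi$ has a density. Its first-order optimality condition gives the
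last claim.
\end{proof}

For $M=2^\ell$ with $\ell\ge1$ an integer, the first terms of
$\varepsilon_M(2^k\sigma)$ sum over $k\ge0$ to at most $3\ell\,m(\sigma)$. Here
$\ell=\log_2\log_2\Lambda$ for $\Lambda=2^M$. In the Gaussian case,
\eqref{eq:gauss} shows that $\ell=O(\log(2+R+t))$ makes the tail term at most
$He^{-t^2/2}$.

\begin{remark}[Auditing and fitting]
Averaging $v(s)\le v(s+WU)+v(-WU)$ gives $0\le v-h\le2H$. By Hoeffding's
inequality, $O(H^2\varepsilon^{-2})$ evaluations of $v$ and $h$ estimate
$\Delta(\sigma)-\Delta(M\sigma)$ to within $\varepsilon$ with any fixed
confidence. By \eqref{eq:mDelta}, the gap terms in our bounds can thus be
audited without a tensor grid and before any fitting. We do not claim that
$\widetilde v_\sigma$ can be computed efficiently. Problem \eqref{eq:program}
is concave, but it has one variable for each dual vertex.
\end{remark}

\section{Optimality and an obstruction to global bounds}
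\label{sec:obstruction}

Both converse results use one building block. Write the right-hand side as
$(b,s')$ with $b\in\R^2$, and let $\zeta$ be a finite nonnegative sublinear
function of $s'$. The integer columns act only on $b$. They are
$\pm(1,0)$ and $\pm(0,1)$ at cost $0$, and the fifteen nonzero points of
$\{0,\frac14,\frac12,\frac34\}^2$ at cost $1$. The continuous variables
$(y_1,y_2,y',t)$ supply the vector $(y_1,y_2,y')$ at cost $4t$, and they range
over the cone
$$
t\ge|y_1|,\qquad t\ge|y_2|,\qquad t\ge\zeta(y') .
$$

Let $d_1(b)$ and $d_2(b)$ be the $\ell^\infty$-distances from $b$ to $\Z^2$ and
to $\frac14\Z^2$. One column of cost $1$ suffices to reach any point of
$\frac14\Z^2$. Hence $h(b,s')=4\zeta(s')$ and $v(b,s')=\phi(b,\zeta(s'))$,
where
$$
\phi(b,t):=\min\bigl\{4\max\{d_1(b),t\},\ 1+4\max\{d_2(b),t\}\bigr\}.
$$
Since $d_2\le\frac18$, the gap $v-h$ is at most $\frac32$.

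The function $\phi$ is $\Z^2$-periodic in $b$ and Lipschitz in $t$. Let $g(t)$
be its mean over $b\in[0,1]^2$. For $t\ge\frac18$ we have
$\phi(b,t)=4t+\min\{4(d_1(b)-t)^+,1\}$. For $0\le a\le\frac12$, the part of the
unit square where $d_1>a$ has area $1-4a^2$. Therefore
\begin{equation}
\label{eq:g}
g(t)=4t+4\int_t^{t+1/4}(1-4a^2)\,da=\frac{11}{12}+3t-4t^2,
\qquad\tfrac18\le t\le\tfrac14 .
\end{equation}
The averaged cost is strictly concave on this interval.

\subsection{Prescribing the exceptional scales}

\begin{proposition}[Optimality of the summed bound]
\label{prop:sharp}
Let $(a_k)_{k\ge0}$ be a nonzero, nonnegative, finitely supported sequence.
There are a mixed-integer linear model with finite $v$ and $h$ and rational
constraint coefficients in $[-1,1]$, and a box $S$, with the following
properties. For $\xi$ uniform on $S$,
$$
m(1)=\Delta(1)\le\frac32\sum_ka_k .
$$
For every $k\ge0$ and every convex $u:\R^d\to\R$, there is a vector $\eta$,
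uniform on a sub-box of $S$ of half its volume, such that
$$
\bigl|\E[(u-v)(2^k\eta)]\bigr|\ge\frac{a_k}{512},
\qquad
\E\bigl|(u-\bar v)(2^k\xi)\bigr|\ge\frac{a_k}{1024}.
$$
\end{proposition}

\begin{proof}
For each $k$ with $a_k>0$, take one block with $s'\in\R$ and
$\zeta(s')=2^{-k}|s'|$, and multiply its costs by $a_k$. Let the model be the
direct sum of these blocks. Let $S$ be the product of one copy of
$[0,1]^2\times[\frac18,\frac14]$ for each block.

At every integer scale, the $b$-coordinates are uniform modulo one and
independent of the other coordinates. Adding $WU$ preserves this property, so
$v$ and $\bar v$ have equal expectations. This gives $m(1)=\Delta(1)$, and the
upper bound follows from the gap of one block.

Fix $k$ with $a_k>0$. For $|\theta|\le\frac1{32}$, let $\eta_\theta$ be uniform
on the sub-box in which the third coordinate of block $k$ lies in
$[\frac5{32}+\theta,\frac7{32}+\theta]$. These laws are translates of one
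another, so $\theta\mapsto\E[u(2^k\eta_\theta)]$ is convex. By \eqref{eq:g},
$\theta\mapsto\E[v(2^k\eta_\theta)]$ is quadratic with leading coefficient
$-4a_k$. Its value at $0$ exceeds the average of its values at $\pm\frac1{32}$
by $a_k/256$. At one of these three points, the two functions must therefore
differ by at least $a_k/512$.

For this $\eta=\eta_\theta$, we again have
$\E[\bar v(2^k\eta)]=\E[v(2^k\eta)]$. The density of $\eta$ is at most twice
that of $\xi$, which gives the second estimate.
\end{proof}

Theorem~\ref{thm:main}(ii) is thus optimal up to an absolute factor. Equal
weights show that the number of scales with defect above $\varepsilon$ can have
order $m(1)/\varepsilon$. A single unit weight gives a model with three rows,
nineteen integer variables, and gap at most $\frac32$, whose error is at least
$\frac1{512}$ at any prescribed dyadic scale. Hence no rate at individual
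scales can depend only on the size of the model, the magnitude of its
coefficients, and its gap.

\subsection{Second-order cone recourse on an unbounded decision set}

\begin{proposition}[Second-order cone obstruction]
\label{prop:soc}
There is a model \eqref{eq:second} with finite $v$ and $h$, four rows, rational
data, and one second-order cone constraint that has the following property. Let
$\omega$ be uniform on $[0,1]^4$ and let $T$ be the identity. For every integer
$\sigma\ge1$ and every convex $\widetilde Q:\R^4\to\R$,
$$
\sup_{x\in\R^4}\bigl|\widetilde Q(x)-Q_\sigma(x)\bigr|\ge\frac1{500}.
$$
\end{proposition}

\begin{proof}
Use one block with $s'=(s_3,s_4)$ and $\zeta(s')=\sqrt{s_3^2+s_4^2}-s_4$. Fix
$\sigma$, and put
$$
x_\rho(\theta):=-\sigma^{-1}\bigl(0,\,0,\,\rho\theta,\,\rho^2/2\bigr).
$$
For $s_4>0$ we have $\zeta(s')=s_3^2/(\sqrt{s_3^2+s_4^2}+s_4)$. Hence
$$
\zeta\bigl(\rho\theta+\sigma\omega_3,\ \rho^2/2+\sigma\omega_4\bigr)
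\longrightarrow\theta^2
\qquad\text{as }\rho\to\infty,
$$
uniformly in $\omega\in[0,1]^4$. Since $g$ is continuous,
$Q_\sigma(x_\rho(\theta))\to g(\theta^2)$.

At $\theta=0.4$, $0.45$, and $0.5$, formula \eqref{eq:g} gives the values
$0.3776$, $0.443475$, and $0.5$ for $g(\theta^2)-\frac{11}{12}$. The middle
value exceeds the average of the other two by $0.004675>\frac2{500}$. Since
$x_\rho$ is affine in $\theta$, the claim follows by taking $\rho$ large.
\end{proof}

The variation of the density of $\sigma\omega$ tends to zero in this example,
while the global error does not. The boundedness of $X$ in
Corollary~\ref{cor:uniform}(iii) therefore cannot be dropped.

\section{Conclusion}

For complete mixed-integer conic recourse with a finite relaxation, the
residual of a calibrated convex approximation can be controlled without
periodicity. Its centered component is bounded by the variation of the density
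along the integer columns. Under a log-concave reference law, its mean defect
is bounded by the decrease of the expected column-averaged gap from one dyadic
scale to the next, with a universal constant. The arithmetic of the model can
determine which scales have a large defect, but their number is limited by the
expected gap alone.

The examples show that this description is optimal up to an absolute factor,
and that it cannot be made uniform over all decisions for nonlinear cones. It
remains open when the calibrated approximation admits a representation of
polynomial size.

\end{document}
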